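# Alternating Directions with a Penalty That Falls and Then Rises: Near-Optimal Rates for the Last Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the method of alternating directions can be accelerated by the choice of its penalty alone. Consider a convex problem with a Karush–Kuhn–Tucker point and solvable subproblems, whose first function has bounded domain. An explicit schedule of $2N$ penalties, fixed in advance, brings both residuals and the objective error of the last iterate to $O(\sqrt{\log N}/N)$. With a constant penalty, however it is tuned, the worst-case residual on this class is at least of order $1/\sqrt N$. The result covers the resource and activity proximization splittings of block-angular problems with finite upper bounds. If the boundedness assumption is dropped, no sequence of scalar penalties improves on $1/\sqrt N$. For the sum of two convex functions, the first of which is Lipschitz or has a Lipschitz gradient, related schedules give last-iterate objective errors $O(1/N)$ and $O(1/N^2)$, respectively.

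## 1 Introduction

De Leone, Meyer and Kontogiorgis [4] derived three parallel decomposition algorithms from the method of alternating directions (ADI, now usually called ADMM). They argued that the penalty has to change between iterations if the iteration count is to be reduced, and their code changes it by a heuristic. Such heuristics have since become standard. We ask whether varying the penalty can improve the *order* of the worst-case iteration count, in the absence of strong convexity, smoothness and error bounds.

It can, provided the first function has bounded domain, as in a block-angular problem with finite upper bounds. The method is customarily stopped when its two residuals fall below a tolerance $\varepsilon$. With any constant penalty this can take order $\varepsilon^{-2}$ iterations. We give a schedule that takes $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$. The subproblems and the multiplier update are unchanged, and there is no averaging, extrapolation or restarting.

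The schedule has two legs. Slow convergence is caused by oscillations between the primal variables and the multipliers. On the first leg the penalty falls, which pushes these oscillations into the primal variables, where the bounded domain cuts them off. On the second leg the penalty returns to its starting value, gradually enough that the oscillations do not reappear.

The schedule depends on the number of iterations to be run. We do not know whether the factor $\sqrt{\log N}$ can be removed.

Section 2 recalls the block-angular problem, and section 3 states and proves the general theorems. In section 4 we specialize them to two of the splittings of [4]. Section 5 contains lower bounds, and section 6 treats Lipschitz and smooth objectives and bilinear games.

Our notation is as follows. All spaces are real and finite-dimensional, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a positive diagonal matrix $\Lambda$ we put $\|v\|_\Lambda^2=v^T\Lambda v$. The iteration counter $t$ is a superscript on vectors and a subscript on scalars, and $x_{[i]}$ is block $i$ of $x$. We write $v_+$ for the component-wise positive part, $G^*$ for the convex conjugate of $G$, and $P_X$ for projection onto $X$.

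## 2 The convex block-angular (CBA) problem

The problem (**CBA**) of [4] is

$$\min\ f(x):=\sum_{i=1}^K f_{[i]}(x_{[i]})\quad\text{subject to}\quad x_{[i]}\in\mathcal B_{[i]}\ \ (i=1,\dots,K),\qquad \sum_{i=1}^K D_{[i]}x_{[i]}\le d. \tag{1}$$

Here $\mathcal B_{[i]}=\{x_{[i]} : A_{[i]}x_{[i]}=b_{[i]},\ 0\le x_{[i]}\le u_{[i]}\}$, and each $f_{[i]}$ is finite-valued and convex. Multicommodity flow is the standard example.

We assume that (**CBA**) *is feasible and that the bounds $u_{[i]}$ are finite.* It then has a solution, with value $f_{\rm opt}$. Since the constraints are polyhedral, the coupling constraints have an optimal multiplier $\bar p\ge0$.

## 3 The method of Alternating Directions

Let $G_1,G_2$ be closed proper convex functions, and consider

$$\min_{x,z}\ G_1(x)+G_2(z)\quad\text{subject to}\quad Ax+b=Bz. \tag{2}$$

Given $z^0,p^0$ and penalties $\lambda_t>0$, iteration $t=1,2,\dots$ is

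$$\begin{aligned}
x^t&\in\operatorname*{argmin}_x\ G_1(x)+\langle p^{t-1},Ax\rangle+\tfrac{\lambda_t}2\|Ax+b-Bz^{t-1}\|^2,\\
z^t&\in\operatorname*{argmin}_z\ G_2(z)-\langle p^{t-1},Bz\rangle+\tfrac{\lambda_t}2\|Ax^t+b-Bz\|^2,\\
p^t&=p^{t-1}+\lambda_t(Ax^t+b-Bz^t).
\end{aligned} \tag{3}$$

Throughout, we assume that these minima are attained and that (2) has a Karush–Kuhn–Tucker (KKT) point $(x^*,z^*,p^*)$. The optimal value is denoted by $G_{\rm opt}$.

Write $a(x)=Ax+b$, $a^t=a(x^t)$, $y^t=Bz^t$ and $y^*=Bz^*=a(x^*)$. The *primal and dual residuals* are

$$r^t=a^t-y^t,\qquad s^t=\lambda_t(y^t-y^{t-1}).$$

The optimality conditions for (3) say that

$$x^t\text{ minimizes }G_1(x)+\langle p^t+s^t,a(x)\rangle,\qquad z^t\text{ minimizes }G_2(z)-\langle p^t,Bz\rangle. \tag{4}$$

Thus an iterate with $r^t=s^t=0$ is a KKT point. We call the start *consistent* if the second statement in (4) holds for $t=0$. One preliminary iteration makes any start consistent.

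The partly minimized Lagrangian and the dual function are

$$L(x,\pi)=G_1(x)+\langle\pi,a(x)\rangle+\inf_z\{G_2(z)-\langle\pi,Bz\rangle\},\qquad \varphi(\pi)=\inf_xL(x,\pi),$$

where $x$ ranges over $\operatorname{dom}G_1$. The function $L$ is concave in $\pi$, and $L(x^*,\pi)\le G_{\rm opt}\le L(x,p^*)$.

Our boundedness assumption is

$$\Delta:=\operatorname{diam}\big(\{a(x):x\in\operatorname{dom}G_1\}\cup\{y^0\}\big)<\infty. \tag{B}$$

Fix an integer $N\ge2$ and any $\lambda>0$, and let $\Gamma=\binom{N+3}4$. The schedule is

$$\lambda_t=\frac\lambda\Gamma\binom{N+4-t}4,\qquad 1\le t\le N, \tag{5}$$

$$\lambda_t=\lambda\,\Gamma^{-(2-t/N)^2},\qquad N\le t\le2N. \tag{6}$$

It starts and ends at $\lambda$, and both formulas give $\lambda_N=\lambda/\Gamma$. The estimates involve the constant

$$E=\lambda\Delta^2+\|p^0-p^*\|^2/\lambda .$$

**Theorem 3.1 (Acceleration of ADI)** *Assume (B), and run (3) from a consistent start with the penalties (5)–(6). There is an absolute constant $C$ such that*

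*(i)* $\displaystyle \lambda\|r^{2N}\|^2+\frac1\lambda\|s^{2N}\|^2\le CE\,\frac{\ln N}{N^2}$,

*(ii)* $\displaystyle 0\le G_1(x^{2N})+G_2(z^{2N})+\langle p^*,r^{2N}\rangle-G_{\rm opt}\le CE\,\frac{\sqrt{\ln N}}N$.

Together, (i) and (ii) bound the absolute objective error by $O(\sqrt{\ln N}/N)$. If only the multiplier is wanted, the first leg suffices and there is no logarithm.

**Theorem 3.2 (Convergence of duals)** *Assume (B), and run (3) from any start with the penalties (5). Then $G_{\rm opt}-\varphi(p^N)\le 5E/(3N)$.*

Both theorems also hold for penalty matrices $\lambda_t\Lambda$, with $\Lambda$ a fixed positive diagonal matrix. One multiplies the constraint in (2) by $\Lambda^{1/2}$. Then $r^t$ and $\Delta$ are measured in $\|\cdot\|_\Lambda$, and $s^t$ and the multipliers in $\|\cdot\|_{\Lambda^{-1}}$.

For a constant penalty, He and Yuan proved an $O(1/N)$ rate for the average of the iterates [6] and an $O(1/\sqrt N)$ rate for the residuals [7]. Davis and Yin [3] showed that the exponent $1/2$ is sharp for the iterates themselves. The classical results on variable penalties, by Kontogiorgis and Meyer [9] and He, Yang and Wang [5], show that suitably limited variation preserves convergence. Zaupa and Johansson [17] prove a speed-up for strongly convex quadratic programs, once the active set has been identified.

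Last-iterate $O(1/N)$ rates are known for modified methods, which add extrapolation or anchoring steps (Li and Lin [10], Tran-Dinh and Zhu [13], Kim [8]). To our knowledge, Theorem 3.1 is the first result showing that the unmodified iteration (3) reaches this rate on general convex problems satisfying (B), up to the factor $\sqrt{\ln N}$. It is in the spirit of the step-size acceleration of gradient descent by Altschuler and Parrilo [1].

Three ideas in the proof come from earlier work. The moving comparison point in Lemma 3.4 follows Zamani and Glineur's analysis of the subgradient method [16]. Reducing a function value first and a residual afterwards follows Nesterov [11]. Inequality (14) is the residual estimate behind [7]. The decisive step is Lemma 3.6, which controls the effect of a rising penalty through a telescoping sum of Lagrangian values.

### 3.1 Basic inequalities

By (4),

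$$\ell_t:=L(x^t,p^t)=G_1(x^t)+G_2(z^t)+\langle p^t,r^t\rangle .$$

**Lemma 3.3 (One iteration)** *For any penalties, all $t\ge1$, $x\in\operatorname{dom}G_1$ and $\pi$,*

$$L(x^t,\pi)\le\ell_t+\langle r^t,\pi-p^t\rangle,\qquad \ell_t\le L(x,p^t)+\langle s^t,a(x)-a^t\rangle, \tag{7}$$

*and*

$$\begin{aligned}L(x^t,\pi)-L(x,p^t)\le{}&\tfrac{\lambda_t}2\big(\|a(x)-y^{t-1}\|^2-\|a(x)-y^t\|^2-\|a^t-y^{t-1}\|^2\big)\\&+\tfrac1{2\lambda_t}\big(\|\pi-p^{t-1}\|^2-\|\pi-p^t\|^2\big).\end{aligned} \tag{8}$$

*If $t\ge2$ or the start is consistent, then also*

$$\langle r^t,s^t\rangle\ge0,\qquad \|r^t\|^2+\|s^t\|^2/\lambda_t^2\le\|a^t-y^{t-1}\|^2. \tag{9}$$

*Proof.* Taking $z=z^t$ in the definition of $L$ gives the first inequality in (7). The second is the first statement of (4).

The sum of the two inner products in (7) is

$$\langle r^t,\pi-p^t\rangle+\langle s^t,a(x)-y^t\rangle-\langle r^t,s^t\rangle .$$

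Substitute $r^t=(p^t-p^{t-1})/\lambda_t$ in the first term and $s^t=\lambda_t(y^t-y^{t-1})$ in the second, and write each as a difference of squares. What remains is $-\frac{\lambda_t}2\|r^t+s^t/\lambda_t\|^2$. Since $r^t+s^t/\lambda_t=a^t-y^{t-1}$, this gives (8).

Finally, $\langle r^t,s^t\rangle=\langle p^t-p^{t-1},y^t-y^{t-1}\rangle$. This is non-negative by the second statement of (4) at $t$ and $t-1$, and (9) follows. ∎

Under (B), the second inequality in (7) yields

$$\ell_t\le\varphi(p^t)+\Delta\|s^t\|\le G_{\rm opt}+\Delta\|s^t\|. \tag{10}$$

### 3.2 The falling leg

The next lemma does not require (B).

**Lemma 3.4 (Lower bound at the turning point)** *Use the penalties (5). Suppose that a vector $v$ and a real number $\Phi$ satisfy*

$$L(x,v)\ge\Phi+\frac3{2N}\Big(\lambda\|a(x)-y^0\|^2+\frac1\lambda\|v-p^0\|^2\Big)\quad\text{for all }x\in\operatorname{dom}G_1.$$

*Then $\ell_N\ge\Phi+3\|s^N\|^2/(2\lambda_N)$.*

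*Proof.* Extend (5) to $t=0$, and put $n_t=N+4-t$ and $\alpha_t=3/n_t$. Since $\lambda_t/\lambda_{t-1}=(n_t-3)/(n_t+1)$, we have

$$\alpha_t\lambda_t=(1-\alpha_t)\alpha_{t-1}\lambda_{t-1}\quad(1\le t\le N),\qquad (1-\alpha_t)^2\frac{\alpha_{t+1}}{\lambda_{t+1}}\le\frac{\alpha_t}{\lambda_t}\quad(1\le t<N). \tag{11}$$

The inequality is equivalent to $(n_t-3)^2\le(n_t-1)(n_t-4)$, that is, to $n_t\ge5$.

Let $v^0=v$ and $v^t=(1-\alpha_t)v^{t-1}+\alpha_tp^t$. We claim that for $0\le t<N$ and all $x\in\operatorname{dom}G_1$,

$$L(x,v^t)\ge\Phi+\frac{\alpha_t\lambda_t}2\|a(x)-y^t\|^2+\frac{\alpha_{t+1}}{2\lambda_{t+1}}\|v^t-p^t\|^2. \tag{12}$$

For $t=0$ this follows from the hypothesis, because $\alpha_0\lambda_0=3\lambda/N$ and $\alpha_1/\lambda_1\le3/(N\lambda)$.

Let $1\le t<N$. Concavity, followed by (8) with $\pi=v^{t-1}$, gives

$$\begin{aligned}L(x,v^t)\ge{}&(1-\alpha_t)L(x,v^{t-1})+\alpha_tL(x^t,v^{t-1})\\&+\tfrac{\alpha_t\lambda_t}2\big(\|a(x)-y^t\|^2-\|a(x)-y^{t-1}\|^2\big)\\&+\tfrac{\alpha_t}{2\lambda_t}\big(\|v^{t-1}-p^t\|^2-\|v^{t-1}-p^{t-1}\|^2\big).\end{aligned}$$

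Apply (12) for $t-1$ at both $x$ and $x^t$. By the equality in (11), the first line on the right is at least

$$\Phi+\tfrac{\alpha_t\lambda_t}2\|a(x)-y^{t-1}\|^2+\tfrac{\alpha_t}{2\lambda_t}\|v^{t-1}-p^{t-1}\|^2 .$$

This cancels both negative terms. Since $v^t-p^t=(1-\alpha_t)(v^{t-1}-p^t)$, the inequality in (11) completes the induction.

For the last iteration, (7) and $p^N=p^{N-1}+\lambda_Nr^N$ give

$$\ell_N\ge L(x^N,v^{N-1})-\langle r^N,v^{N-1}-p^{N-1}\rangle+\lambda_N\|r^N\|^2\ge L(x^N,v^{N-1})-\frac{\|v^{N-1}-p^{N-1}\|^2}{4\lambda_N}.$$

Now $\alpha_N=3/4$ and $\alpha_{N-1}\lambda_{N-1}=3\lambda_N$. Hence (12) yields $\ell_N\ge\Phi+\frac32\lambda_N\|a^N-y^{N-1}\|^2$, and (9) finishes the proof. ∎

*Proof of Theorem 3.2.* Lemma 3.4 applies with $v=p^*$ and $\Phi=G_{\rm opt}-3E/(2N)$. By (10),

$$\varphi(p^N)\ge\Phi+\frac{3\|s^N\|^2}{2\lambda_N}-\Delta\|s^N\|\ge\Phi-\frac{\lambda_N\Delta^2}6 .$$

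Since $\Gamma\ge N$, we have $\lambda_N\Delta^2/6\le E/(6N)$. ∎

**Lemma 3.5 (State at the turning point)** *Under the assumptions of Theorem 3.1,*

$$G_{\rm opt}-\ell_N\le\frac{3E}{2N},\qquad \|r^N\|^2+\frac{\|s^N\|^2}{\lambda_N^2}\le2N\Delta^2,\qquad \|p^N-p^*\|^2\le\lambda E.$$

*Proof.* The first bound is Lemma 3.4 with the choice of $v$ and $\Phi$ just made.

For the second, let $h=y^t-y^{t-1}$. By (9), $\langle y^t,h\rangle\le\langle a^t,h\rangle$, so

$$\|y^t-y^0\|^2-\|y^{t-1}-y^0\|^2=2\langle y^t-y^0,h\rangle-\|h\|^2\le2\langle a^t-y^0,h\rangle-\|h\|^2\le\Delta^2.$$

Thus $\|a^N-y^{N-1}\|\le(1+\sqrt{N-1})\Delta\le\sqrt{2N}\,\Delta$, and (9) applies.

For the third, the left side of (8) is non-negative at $(x,\pi)=(x^*,p^*)$. Therefore

$$\lambda_t^2\|y^t-y^*\|^2+\|p^t-p^*\|^2\le\lambda_t^2\|y^{t-1}-y^*\|^2+\|p^{t-1}-p^*\|^2.$$

The penalties (5) decrease, so these inequalities can be chained. Finally $\|y^0-y^*\|\le\Delta$. ∎

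### 3.3 The rising leg

At the turning point the weighted residual $\lambda_N\|r^N\|^2+\|s^N\|^2/\lambda_N$ is small, but only because the penalty is small. The usual estimate allows it to grow in proportion to the penalty, which would undo the gain. The following lemma is much sharper.

**Lemma 3.6 (An almost invariant quantity)** *Let $t\ge2$, and suppose $\lambda_t=(1+\eta_{t-1})\lambda_{t-1}$ and $0\le\eta_t\le\eta_{t-1}$. For $k=t-1,t$ put*

$$U_k=(1+\eta_k)\lambda_k\|r^k\|^2+\|s^k\|^2/\lambda_k .$$

*Then*

$$U_t\le(1+\eta_t^2/4)\,U_{t-1}+\eta_t(\ell_t-\ell_{t-1}). \tag{13}$$

*Proof.* Put

$$\rho=\sqrt{\lambda_t}\,r^{t-1},\qquad \sigma=\frac{s^{t-1}}{\sqrt{\lambda_t}},\qquad w=\sqrt{\lambda_t}\,r^t+\frac{s^t}{\sqrt{\lambda_t}},\qquad \delta=w-\rho-\sigma .$$

Then

$$a^t-a^{t-1}=\frac{w-\rho}{\sqrt{\lambda_t}},\qquad (p^t+s^t)-(p^{t-1}+s^{t-1})=\sqrt{\lambda_t}\,(w-\sigma).$$

The first statement of (4), at $t$ and $t-1$, shows that these two vectors have non-positive inner product. Moreover,

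$$2\langle w-\rho,w-\sigma\rangle=\|w\|^2+\|\delta\|^2-\|\rho\|^2-\|\sigma\|^2 .$$

Using $\langle r^t,s^t\rangle\ge0$, we obtain

$$\lambda_t\|r^t\|^2+\|s^t\|^2/\lambda_t\le\|\rho\|^2+\|\sigma\|^2-\|\delta\|^2. \tag{14}$$

Next, (7) bounds $L(x^t,p^{t-1})$ from both sides:

$$\ell_{t-1}-\langle s^{t-1},a^t-a^{t-1}\rangle\le L(x^t,p^{t-1})\le\ell_t-\lambda_t\|r^t\|^2 .$$

The inner product equals $\langle\sigma,\sigma+\delta\rangle$, so

$$\lambda_t\|r^t\|^2\le\ell_t-\ell_{t-1}+\|\sigma\|^2+\langle\sigma,\delta\rangle. \tag{15}$$

Add $\eta_t$ times (15) to (14), and use $\eta_t\langle\sigma,\delta\rangle-\|\delta\|^2\le\eta_t^2\|\sigma\|^2/4$. This gives

$$U_t\le\|\rho\|^2+(1+\eta_t)\|\sigma\|^2+\tfrac14\eta_t^2\|\sigma\|^2+\eta_t(\ell_t-\ell_{t-1}).$$

By hypothesis $(1+\eta_t)/\lambda_t\le1/\lambda_{t-1}$. Hence $\|\rho\|^2+(1+\eta_t)\|\sigma\|^2\le U_{t-1}$, which proves (13). ∎

*Proof of Theorem 3.1.* Let $\gamma=(\ln\Gamma)/N^2$ and $\kappa=e^{2\gamma N}$. Since $\max\{5,N^4/24\}\le\Gamma\le N^4$, we have

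$$N^{-2}\le\gamma\le4N^{-2}\ln N .$$

In particular $\gamma$, $\kappa$ and $\gamma^2N^3$ are bounded by absolute constants.

For $N\le t<2N$ define $\eta_t$ by $\lambda_{t+1}=(1+\eta_t)\lambda_t$, and set $\eta_{2N}=0$. If $t=2N-j$ with $1\le j\le N$, then

$$\lambda_t=\lambda e^{-\gamma j^2},\qquad \eta_t=e^{\gamma(2j-1)}-1 .$$

The mean value theorem gives $0\le\eta_t-\eta_{t+1}\le2\gamma\kappa$. Therefore $\eta_t\le2\gamma\kappa N$, and

$$S:=\sum_{t=N+1}^{2N-1}(\eta_t-\eta_{t+1})\sqrt{\lambda_t}\le2\gamma\kappa\sqrt\lambda\int_0^\infty e^{-\gamma u^2/2}\,du=\kappa\sqrt{2\pi\gamma\lambda}.$$

Let $e_t=G_{\rm opt}-\ell_t$ and $\bar U_T=\max_{N\le t\le T}U_t$. For $N<T\le2N$, summation by parts gives

$$\sum_{t=N+1}^T\eta_t(\ell_t-\ell_{t-1})=\eta_{N+1}e_N-\sum_{t=N+1}^{T-1}(\eta_t-\eta_{t+1})e_t-\eta_Te_T. \tag{16}$$

By Lemma 3.5, $\eta_{N+1}e_N\le3\gamma\kappa E$. By (10), $-e_t\le\Delta\sqrt{\lambda_t\bar U_T}$ for $N\le t\le T$. Since the penalties increase,

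$$\eta_T\sqrt{\lambda_T}\le\sum_{t=T}^{2N-1}(\eta_t-\eta_{t+1})\sqrt{\lambda_t}.$$

Thus (16) is at most $3\gamma\kappa E+\Delta S\sqrt{\bar U_T}$. Summing (13), we find

$$U_T\le U_N+3\gamma\kappa E+\Delta S\sqrt{\bar U_T}+\tfrac14\sum_{t=N+1}^T\eta_t^2\,\bar U_{t-1}.$$

The right side is nondecreasing in $T$ and at least $U_N$, so it also bounds $\bar U_T$. With $\Delta S\sqrt{\bar U_T}\le\frac12(\Delta^2S^2+\bar U_T)$, we get

$$\bar U_T\le2U_N+6\gamma\kappa E+\Delta^2S^2+\tfrac12\sum_{t=N+1}^T\eta_t^2\,\bar U_{t-1}.$$

Induction on $T$ now gives

$$\bar U_{2N}\le\big(2U_N+6\gamma\kappa E+\Delta^2S^2\big)\prod_{t=N+1}^{2N}(1+\eta_t^2/2).$$

Since $1+\eta_N\le\kappa$, Lemma 3.5 shows that $U_N\le2\kappa N\lambda\Delta^2/\Gamma\le48\kappa E/N^3$. Hence

$$\bar U_{2N}\le e^{2\kappa^2\gamma^2N^3}\Big(\frac{96\kappa}{N^3}+(6\kappa+2\pi\kappa^2)\gamma\Big)E\le C_1\gamma E$$

for an absolute constant $C_1$. The left side of (i) is $U_{2N}$, so (i) is proved.

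The lower bound in (ii) holds because $\varphi(p^*)=G_{\rm opt}$. By (10), the middle expression in (ii) satisfies

$$\ell_{2N}-G_{\rm opt}+\langle p^*-p^{2N},r^{2N}\rangle\le\Delta\|s^{2N}\|+\|p^{2N}-p^*\|\,\|r^{2N}\|. \tag{17}$$

Moreover,

$$\|p^{2N}-p^N\|\le\sum_{t=N+1}^{2N}\lambda_t\|r^t\|\le\sum_{t=N+1}^{2N}\sqrt{\lambda_tU_t}\le\sqrt{C_1\gamma\lambda E}\,\Big(1+\sqrt{\tfrac\pi{2\gamma}}\Big).$$

With Lemma 3.5, this bounds $\|p^{2N}-p^*\|$ by an absolute multiple of $\sqrt{\lambda E}$. Also $\Delta\le\sqrt{E/\lambda}$. Substituting these bounds and (i) into (17) proves (ii). ∎

## 4 Application to the Block-Angular Problem

### 4.1 Resource Proximization (RP)

#### 4.1.1 Derivation

In the (**RP**) splitting of [4], $G_1$ is $f$ restricted to $\prod_i\mathcal B_{[i]}$. The vector $z=(d_{[1]},\dots,d_{[K]})$ consists of resource allocations, and $G_2$ is the indicator function of $\{\sum_id_{[i]}\le d\}$. The linking constraints are $D_{[i]}x_{[i]}=d_{[i]}$. Assumption (B) holds because the upper bounds are finite, and any feasible allocation with $p^0=0$ is a consistent start.

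#### 4.1.2 The algorithm

Steps (1)–(3) below are those of [4, section 4.2.2], and only the penalty rule is new. The multiplier is the same in all blocks, and $p^t$ denotes its common value.

(0) Choose $N$, $\lambda$, a positive diagonal matrix $\Lambda$, and allocations with $\sum_id^0_{[i]}\le d$. Set $p^0=0$. For $t=1,\dots,2N$, take $\lambda_t$ from (5)–(6) and perform steps (1)–(3).

(1) In parallel, let $x^t_{[i]}$ minimize over $\mathcal B_{[i]}$ the function
$$f_{[i]}(x_{[i]})+\langle p^{t-1},D_{[i]}x_{[i]}\rangle+\tfrac{\lambda_t}2\|D_{[i]}x_{[i]}-d^{t-1}_{[i]}\|_\Lambda^2 .$$

(2) Set $p^t=\big(p^{t-1}+\frac{\lambda_t}K\Lambda(\sum_iD_{[i]}x^t_{[i]}-d)\big)_+$.

(3) Set $d^t_{[i]}=D_{[i]}x^t_{[i]}+(\lambda_t\Lambda)^{-1}(p^{t-1}-p^t)$.

Each iteration needs one global vector sum. The penalties require no communication.

#### 4.1.3 Convergence of the algorithm

**Theorem 4.1 (Rate for the (RP) splitting)** *Let (**CBA**) be feasible with finite upper bounds. Let $\delta>0$ bound the $\Lambda$-diameter of each set $D_{[i]}\mathcal B_{[i]}\cup\{d^0_{[i]}\}$, let $\rho>0$ bound $\|\bar p\|_{\Lambda^{-1}}$, and take $\lambda=\rho/\delta$. Then $x^{2N}$ satisfies the block constraints, and for an absolute constant $C'$,*

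$$\frac1K\Big\|\Big(\sum_iD_{[i]}x^{2N}_{[i]}-d\Big)_+\Big\|_\Lambda\le C'\delta\,\frac{\sqrt{\ln N}}N,\qquad \frac1K\big|f(x^{2N})-f_{\rm opt}\big|\le C'\delta\rho\,\frac{\sqrt{\ln N}}N .$$

*Proof.* We have $\Delta^2\le K\delta^2$ and may take $p^*=(\bar p,\dots,\bar p)$, so $E\le2K\delta\rho$. By step (3), all blocks of $r^{2N}$ equal one vector $\hat r$. Theorem 3.1(i) gives $\|\hat r\|_\Lambda^2\le2C\delta^2N^{-2}\ln N$.

The allocations are feasible, so $\sum_iD_{[i]}x^{2N}_{[i]}-d\le K\hat r$. This proves the first bound. The second follows from Theorem 3.1(ii) and $|\langle p^*,r^{2N}\rangle|\le K\rho\|\hat r\|_\Lambda$. ∎

Thus the iteration count for a given accuracy per block depends on the problem only through $\delta$ and $\rho$. Any other fixed $\lambda$ gives the same order in $N$.

### 4.2 Activity Proximization (AP)

The (**AP**) splitting has the same $G_1$. Its $G_2$ is the indicator function of $\{z:\sum_iD_{[i]}z_{[i]}\le d\}$, and its linking constraint is $x=z$. Assumption (B) again holds, and $p^0=0$ is consistent with any $z^0\in\operatorname{dom}G_2$.

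By Theorem 3.1, the block-feasible vector $x^{2N}$ lies within $O(\sqrt{\ln N}/N)$ of the coupling-feasible vector $z^{2N}$, and $|f(x^{2N})-f_{\rm opt}|$ is of the same order. Each block may use its own fixed diagonal scaling.

The third splitting of [4], (**ARP**), has unbounded allocation variables in its first function and does not satisfy (B).

## 5 Lower bounds

We show that both the variation of the penalty and a boundedness assumption are needed.

**Theorem 5.1 (Limits of penalty selection)** *Let $N\ge1$. In each case below there is a polyhedral instance of (2) in $\mathbb R^4$, with $A=B=I$ and $b=0$, and a consistent start with $\|z^0-z^*\|\le1$ and $\|p^0-p^*\|\le1$.*

*(i) For every constant penalty $\lambda>0$, there is such an instance satisfying (B) with $\Delta\le3$ for which*
$$\|r^t\|^2+\|s^t\|^2\ge\frac1{eN}\qquad(1\le t\le N).$$

*(ii) There is such an instance, not satisfying (B), for which every sequence of positive scalar penalties gives*
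$$\|r^t\|\,\|s^t\|\ge\frac1{eN}\qquad(1\le t\le N).$$

Part (ii) includes penalties chosen adaptively, even with knowledge of the solution.

*Proof.* We use the familiar example of two lines. Choose $\vartheta\in(0,\pi/2)$ with $\tan^2\vartheta=1/N$, and put $c=\cos\vartheta$. Then $c^{2N}=(1+1/N)^{-N}\ge1/e$.

In $\mathbb R^2$, let $G_1$ be the indicator function of the line spanned by $u=(\cos\vartheta,\sin\vartheta)$, and $G_2$ that of the first axis. The origin is a KKT point, and states $z=(\zeta,0)$, $p=(0,\xi)$ are consistent. Direct calculation in (3) gives $x^t=(\zeta_t/c)u$, where

$$\begin{pmatrix}\zeta_t\\ \xi_t\end{pmatrix}=c\begin{pmatrix}\cos\vartheta&-\lambda_t^{-1}\sin\vartheta\\ \lambda_t\sin\vartheta&\cos\vartheta\end{pmatrix}\begin{pmatrix}\zeta_{t-1}\\ \xi_{t-1}\end{pmatrix}. \tag{18}$$

The residuals are $r^t=(0,\zeta_t\tan\vartheta)$ and $s^t=(-\xi_t\tan\vartheta,0)$. Take two independent copies, with states $(\zeta,\xi)$ and $(\zeta',\xi')$.

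For (ii), start the copies at $(1,0)$ and $(0,1)$. The map (18) has determinant $c^2$ for every $\lambda_t$. Hence

$$\|r^t\|\,\|s^t\|\ge\tan^2\vartheta\,|\zeta_t\xi'_t-\zeta'_t\xi_t|=c^{2t}/N .$$

For (i), start the copies at $(1,0)$ and $(0,\min\{\lambda,1\})$. In the coordinates $(\zeta,\xi/\lambda)$, the map (18) is $c$ times a rotation. Thus $\|x^t\|\le1$ in each copy. Replacing the first line by the segment $[-u,u]$ therefore leaves the iterates unchanged, and gives $\Delta\le2\sqrt2$.

If $\lambda\ge1$, then $\zeta_t^2+\xi_t^2\ge c^{2t}$. If $\lambda\le1$, then $\zeta_t^2+\zeta_t'^2=c^{2t}$. In either case the bound follows. ∎

Formula (18) also explains why we have not used Theorem 3.1 of [4], which asserts convergence for all penalties bounded above and away from zero. For iteration (3) that assertion needs a further hypothesis. Take $\vartheta=\pi/8$, and use four iterations with penalty 1 followed by four with penalty 2. These multiply $\xi$ by $-2\cos^8(\pi/8)\approx-1.06$, so repeating them gives divergence.

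Finally, the exponent of $N$ in our objective bound cannot be improved. Woodworth and Srebro [14] consider the average of two convex $M$-Lipschitz functions on a Euclidean ball of radius $R$. They show that, in sufficiently high dimension, every deterministic method using values, subgradients and proximal points with scalar parameters needs $\Omega(MR/\varepsilon)$ queries to reach accuracy $\varepsilon$. These problems satisfy (B).

## 6 Extensions of the Alternating Directions method

### 6.1 Lipschitz and smooth objectives

Let $A=B=I$ and $b=0$, so that we minimize $F=G_1+G_2$. Assumption (B) is not made here.

**Theorem 6.1 (Last-iterate objective rates)** *Let $z^*$ minimize $F$, let $R>0$ bound $\|z^0-z^*\|$, and let $N\ge2$. Put $\omega_t=\Gamma/\binom{N+4-t}4$ for $1\le t\le N$.*

*(i) Suppose $G_1$ is finite and $M$-Lipschitz. With $p^0=0$ and the increasing penalties $\lambda_t=(2M/R)\,\omega_t$,*
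$$F(z^N)-F(z^*)\le 7MR/N .$$

*(ii) Suppose $G_1$ has a $\beta$-Lipschitz gradient. With $p^0=-\nabla G_1(z^0)$ and the penalties $\lambda_t=6\beta/t$ and $\lambda_{N+t}=(6\beta/N)\,\omega_t$ for $1\le t\le N$,*
$$F(z^{2N})-F(z^*)\le 36\beta R^2/N^2 .$$

These are the orders of the lower bounds in [14]. The first half of the schedule in (ii) is the acceleration device of Chambolle and Pock [2]. The second half transfers its benefit to the objective at the last iterate.

*Proof.* We use the self-duality of the method (see [15]). With $q^t=p^t+s^t$, iteration (3) is equivalent to

$$-q^t\in\partial G_1(x^t),\quad p^t\in\partial G_2(z^t),\quad x^t=z^{t-1}+\frac{q^t-p^{t-1}}{\lambda_t},\quad z^t=z^{t-1}+\frac{q^t-p^t}{\lambda_t}.$$

Inverting the subdifferentials shows that $(q^t,p^t,z^t)$ are the iterates $(x,z,p)$ of (3) for the *conjugate problem*. This problem has functions $G_1^*(-\,\cdot)$ and $G_2^*$, and penalties $1/\lambda_t$. Its dual function is $-F$. Since $G_1$ is finite, it has a KKT point with multiplier $z^*$.

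(i) The domain of $G_1^*$ lies in the ball of radius $M$. The conjugate problem therefore satisfies (B) with $\Delta\le2M$. Its penalties are (5) with $\lambda=R/(2M)$, so $E\le4MR$. Theorem 3.2 gives the bound.

(ii) For the rest of the proof, the notation of section 3 refers to the conjugate problem. Its first function is strongly convex with modulus $\mu=1/\beta$. Its start satisfies $\|p^0-p^*\|\le R$ and $\mu\|y^0-y^*\|\le R$.

Strong convexity allows us to subtract $\frac\mu2\|a(x)-a^t\|^2$ from the right sides of (8) and of the second inequality in (7). It also gives

$$L(x,p^*)\ge G_{\rm opt}+\tfrac\mu2\|a(x)-y^*\|^2. \tag{19}$$

Apply the strengthened (8) at $(x^*,p^*)$, and use (19) together with

$$\lambda_t\|a^t-y^{t-1}\|^2+2\mu\|a^t-y^*\|^2\ge\frac{2\mu\lambda_t}{\lambda_t+2\mu}\|y^{t-1}-y^*\|^2 .$$

The result is

$$Q_t:=\lambda_t^2\|y^t-y^*\|^2+\|p^t-p^*\|^2\le\frac{\lambda_t^3}{\lambda_t+2\mu}\|y^{t-1}-y^*\|^2+\|p^{t-1}-p^*\|^2.$$

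For $t\le N$ we have $\lambda_t=\mu t/6$, and $t^3\le(t+12)(t-1)^2$ when $t\ge2$. Hence $Q_N\le Q_1\le2R^2$.

The next $N$ penalties are (5) with $\lambda=\mu N/6$. Apply Lemma 3.4 to this leg, with start $(y^N,p^N)$ and $v=p^*$. By (19) and $\|a-y^N\|^2\le2\|a-y^*\|^2+2\|y^N-y^*\|^2$, its hypothesis holds with $\Phi=G_{\rm opt}-3Q_N/(\lambda N)$.

Finally, $\lambda_{2N}=\lambda/\Gamma\le\mu/6$. The strengthened (7) and Lemma 3.4 therefore give

$$\varphi(p^{2N})\ge\ell_{2N}-\frac{\|s^{2N}\|^2}{2\mu}\ge\Phi\ge G_{\rm opt}-\frac{36R^2}{\mu N^2}.\qquad∎$$

### 6.2 Bilinear games

Let $X,W$ be compact convex sets with diameters $\Delta_X,\Delta_W>0$, and let $H$ be a matrix with $\|H\|\le1$. Choose $x^0\in X$, and let $w^0$ maximize $\langle w,Hx^0\rangle$ over $W$. The primal-dual hybrid gradient method [2], with variable steps, is

$$x^t=P_X\Big(x^{t-1}-H^T\Big[\frac{w^{t-1}}{\lambda_t}+\frac{w^{t-1}-w^{t-2}}{\lambda_{t-1}}\Big]\Big),\qquad w^t=P_W(w^{t-1}+\lambda_tHx^t),$$

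with the second fraction omitted for $t=1$.

**Corollary 6.2 (Last-iterate duality gap)** *With the schedule (5)–(6) and $\lambda=\Delta_W/\Delta_X$, there is an absolute constant $C''$ such that*

$$\max_{w\in W}\langle w,Hx^{2N}\rangle-\min_{x\in X}\langle w^{2N},Hx\rangle\le C''\Delta_X\Delta_W\frac{\sqrt{\ln N}}N .$$

*Proof.* We use the embedding of O'Connor and Vandenberghe [12]. Let $J=[\,H\ \ (I-HH^T)^{1/2}\,]$, so that $JJ^T=I$. Take $A=B=I$ and $b=0$. Let $G_1$ be the indicator function of $X\times\{0\}$, and let $G_2(z)=\max_{w\in W}\langle w,Jz\rangle$. A saddle point $(x^*,w^*)$ of the game gives a KKT point with $p^*=J^Tw^*$.

The start $z^0=(x^0,0)$, $p^0=J^Tw^0$ is consistent. Substitution in (4) shows that (3) generates the points $(x^t,0)$, together with

$$p^t=J^Tw^t,\qquad z^t=(x^t,0)-J^T(w^t-w^{t-1})/\lambda_t .$$

Here $E\le2\Delta_X\Delta_W$, and $L((x,0),J^Tw)=\langle w,Hx\rangle$ on $X\times W$. By (7), the duality gap is at most $\Delta_W\|r^{2N}\|+\Delta_X\|s^{2N}\|$. Theorem 3.1(i) completes the proof. ∎

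## Conclusions

For convex problems whose first function has bounded domain, a penalty that falls and then rises reduces the worst-case iteration count of the ADI method from order $\varepsilon^{-2}$ to $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$. For block-angular problems with finite upper bounds, the (**RP**) and (**AP**) algorithms obtain this gain with their original subproblems and coordination steps. These are worst-case bounds, and we have not tested the schedule computationally.

Three questions remain open:

- Can the factor $\sqrt{\ln N}$ be removed?
- Can a single infinite schedule give a comparable bound at every iteration?
- Can the residual bound be reached by a penalty that is never decreased, as in the code of [4]?
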